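# The Limits of Learning Lambek Grammars from Types Given Modulo Identities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dudau Sofronie and Tellier proved that Lambek Grammars with at most one category per word and semantic type are learnable, in Gold's model, from sentences whose words carry their types. We determine how far these data can be weakened by giving types only modulo a set of identities between terms made of variables, such as type raising or permutation of arguments. If every equivalence class of types is finite, the grammars remain identifiable in the limit, by a computable learner when the set of identities is finite. If a single class is infinite, no learner identifies even the rigid grammars over two words. For finite sets of identities, it is undecidable which case holds.

*Key words:* Lambek Grammars, Gold's model, Typed Examples, limit points, equational theories

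## 1 Introduction

Whether a class of categorial grammars is learnable in Gold's model (8) depends on what the learner is shown. Kanazawa (9) proved that strings suffice for AB-Categorial Grammars with boundedly many categories per word. Lambek Grammars (LGs) need more. Rigid LGs, which have at most one category per word, can be learned from normal proof structures (2), but Foret and Le Nir showed that they cannot be learned from strings (6; 7). Béchet and Foret extended this negative result to the non-associative calculus (1).

Dudau Sofronie and Tellier (5) found that lexical information is enough. In a *Typed Example*, each word comes with its semantic type, which records its arguments but not their directions. LGs with at most one category per word and type are learnable from such examples. Delpeuch (4) later studied the cost of recovering syntactic from semantic types in related systems.

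A complete type is a lot to ask for, however. The meaning of a word may determine its type only up to raising, or up to the order of its arguments. It is therefore natural to ask where learnability stops between Typed Examples and strings.

We answer this question for types given modulo any set of identities in which no basic type is named. The theorem of (5) survives exactly when every class of equivalent types is finite. The empty set of identities gives back that theorem, and the identity $x=y$ gives back the theorem of Foret and Le Nir.

The positive half adapts the counting argument of (5). Our main contribution is the negative half. It uses two earlier ideas: alternating two modifiers which cannot be merged (6; 7), and bounding a language through a pregroup interpretation (1). Those constructions choose the shapes of their categories, and could be adapted to some particular identities. In general the shapes are imposed, since all we have is an infinite set of equivalent types. We show that *every* binary tree with $n$ leaves, suitably oriented and with its leaves replaced by two fixed categories of the same type, can be used to count up to $n$. The grammars obtained are rigid and use two words and two basic categories.

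Section 2 gives the definitions. Section 3 proves the characterization, applies it to familiar annotations, and shows that its criterion is undecidable.

## 2 Preliminaries

### 2.1 Lambek Grammars

Throughout, $\Sigma$ is a finite vocabulary containing two distinct words $a$ and $c$. The set $\mathcal B$ of basic categories is finite or countable. It contains the axiom $S$ and at least one other element $T$.

**Definition 1 (Lambek Calculus)** The set $Cat(\mathcal B)$ is generated from $\mathcal B$ by the operations $Y/X$ and $X\backslash Y$. In both, $X$ is the argument and $Y$ the result. The calculus has the axioms $X\vdash X$ and the following rules, where $\Gamma$ is non-empty:

$$[/R]\ \frac{\Gamma,X\vdash Y}{\Gamma\vdash Y/X}\qquad [\backslash R]\ \frac{X,\Gamma\vdash Y}{\Gamma\vdash X\backslash Y}$$

$$[/L]\ \frac{\Gamma\vdash X\quad \Delta,Y,\Pi\vdash Z}{\Delta,Y/X,\Gamma,\Pi\vdash Z}\qquad [\backslash L]\ \frac{\Gamma\vdash X\quad \Delta,Y,\Pi\vdash Z}{\Delta,\Gamma,X\backslash Y,\Pi\vdash Z}$$

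This is the calculus used in (5), written in infix notation. Derivability is decidable and the Cut rule is admissible (10). We use Cut freely.

**Definition 2 (Lambek Grammars)** An LG is a finite set $G\subset\Sigma\times Cat(\mathcal B)$. Its language $L(G)$ consists of the strings $w_1\dots w_n$ such that $X_1,\dots,X_n\vdash S$ for some assignments $\langle w_i,X_i\rangle\in G$. It is *rigid* if no word has two categories.

### 2.2 Semantic Types and Labellings

**Definition 3 (Types and Typing Function)** Let $\Theta$ be a finite set of basic types containing $t$. The set $Types(\Theta)$ is generated from $\Theta$ by the operation $(u,v)$, where $u$ is the argument and $v$ the result. A *typing function* $h:Cat(\mathcal B)\to Types(\Theta)$ satisfies
$$h(S)=t,\qquad h(Y/X)=h(X\backslash Y)=(h(X),h(Y)),$$
and sends at most one category to each basic type.

We fix an arbitrary computable typing function $h$. The *length* $|\cdot|$ of a category or a type is its number of leaves. As noted in (5), $|X|\le|h(X)|$.

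For $k\ge1$, let $\mathcal{LG}_{h,k}$ be the class of LGs in which each word has at most $k$ categories of each type. The class $\mathcal{LG}_{h-type}$ of (5) is $\mathcal{LG}_{h,1}$. It contains all rigid LGs.

**Definition 4 (Labelled Examples)** A *labelling* is any function $\ell$ from $Types(\Theta)$ to a countable set of labels. Its *fibres* are the sets of types sharing a label. The set of *$\ell$-Typed Examples* of $G$ is
$$TL_\ell(G)=\{\langle w_1,\ell(h(X_1))\rangle\dots\langle w_n,\ell(h(X_n))\rangle \mid \langle w_i,X_i\rangle\in G,\ \ X_1,\dots,X_n\vdash S\}.$$

When $\ell$ is the identity, these are the Typed Examples of (5). When $\ell$ is constant, they are just strings.

**Definition 5 (Types Modulo Identities)** An *identity* is an equation between two terms built from variables with the operation $(\cdot,\cdot)$. No basic type occurs in it. For a set $E$ of identities, $\approx_E$ is the least congruence on $Types(\Theta)$ containing all their instances. The labelling $\ell_E$ sends a type to the first member of its class, in a fixed effective enumeration of the types.

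**Example 1** Modulo type raising, $x=((x,y),y)$, a name of type $e$ and a quantifier phrase of type $((e,t),t)$ have the same label. Modulo $(x,(y,z))=(y,(x,z))$, the learner is told the arguments of a verb but not the order in which it takes them.

### 2.3 Learnability

**Definition 6 (Learnability Criterion)** A *text* for a non-empty set is an infinite sequence enumerating it. Let $\phi$ be a function from finite sequences of examples to grammars. It *identifies* a class $\mathcal G$ from $\ell$-Typed Examples if, for each $G\in\mathcal G$ and each text for $TL_\ell(G)$, its values on the prefixes of the text are eventually equal to one grammar $G'\in\mathcal G$ with $TL_\ell(G')=TL_\ell(G)$. The class is *identifiable* if such a function exists, and *learnable* if a computable one exists.

## 3 Learning Lambek Grammars from Types Modulo Identities

We first state the characterization and prove its positive half. We then construct the grammars needed for the negative half, and finally draw some consequences.

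### 3.1 Characterization Theorem

**Theorem 1** *Let $E$ be a set of identities.*

*(a) If every class of $\approx_E$ is finite, then for each $k\geq 1$ the class $\mathcal{LG}_{h,k}$ is identifiable from $\ell_E$-Typed Examples. It is learnable if $\ell_E$ is computable, and in particular if $E$ is finite.*

*(b) If some class of $\approx_E$ is infinite, then no class containing the rigid LGs over $\{a,c\}$ is identifiable from $\ell_E$-Typed Examples. The same holds for every labelling which is constant on each class of $\approx_E$.*

Each half follows from a statement about arbitrary labellings.

**Theorem 2** *If all fibres of $\ell$ are finite, then $\mathcal{LG}_{h,k}$ is identifiable from $\ell$-Typed Examples. It is learnable if $\ell$ is also computable.*

A *shape* is a term built from a single variable $x$ with the operation $(\cdot,\cdot)$. For a shape $\theta$, we write $|\theta|$ for its number of leaves, and $\theta[\sigma]$ for the result of replacing $x$ by the type $\sigma$.

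**Theorem 3** *There is a type $\sigma$, depending only on $h(T)$, with the following property. Suppose that $\ell$ gives the same label to the types*
$$\kappa_\theta=((\theta[\sigma],\theta[\sigma]),t)$$
*for infinitely many shapes $\theta$. Then no class containing the rigid LGs over $\{a,c\}$ is identifiable from $\ell$-Typed Examples.*

**Proof (of Theorem 1, from Theorems 2 and 3)** For (a), it only remains to check that $\ell_E$ is computable when $E$ and all classes are finite. The two sides of each identity then have the same variables, since otherwise its instances would give an infinite class. So a type has finitely many one-step rewritings in either direction, and its class can be computed by closing under them.

For (b), take an infinite class and replace every basic type by $\sigma$ in all its members. This replacement sends instances of identities to instances of identities, so the resulting types are still equivalent. They have the form $\theta[\sigma]$. Infinitely many shapes $\theta$ occur, because $\Theta$ is finite. As $\approx_E$ is a congruence, the corresponding types $\kappa_\theta$ are all equivalent, and Theorem 3 applies. ∎

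The next proof combines the finiteness argument of (5) with Kanazawa's test of inclusion on strings of bounded length (9).

**Proof (of Theorem 2)** Let $\alpha$ be a finite set of pairs $\langle word,label\rangle$. Say that $G$ is *over $\alpha$* if $\langle w,\ell(h(X))\rangle\in\alpha$ for all $\langle w,X\rangle\in G$. We claim that the grammars of $\mathcal{LG}_{h,k}$ over $\alpha$ have only finitely many distinct languages $TL_\ell$.

Since fibres are finite, only finitely many pairs $\langle word,type\rangle$ give an element of $\alpha$. Let $p$ be their number, and let $m$ bound the lengths of their types. A grammar over $\alpha$ has at most $kp$ assignments, each with a category of length at most $m$. It thus uses at most $kpm$ basic categories, each with a type of length at most $m$. For each type of length at most $m$, fix $kpm$ basic categories of that type, or all of them if there are fewer. An injective renaming which preserves types, and hence fixes $S$, turns the grammar into one using only these basic categories. This leaves $TL_\ell$ unchanged and proves the claim.

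Now enumerate $\mathcal{LG}_{h,k}$ effectively as $G_0,G_1,\dots$ Given examples $s_0,\dots,s_n$, let $\alpha_n$ be the set of pairs occurring in them. Call $i\le n$ a *candidate* if $G_i$ is over $\alpha_n$ and generates these examples. The learner outputs $G_i$ for the first candidate $i$ whose set of examples of length at most $n$ is minimal for inclusion among the candidates. It outputs $G_0$ if there is no candidate. This function is computable when $\ell$ is.

Consider a text for $L=TL_\ell(G)$, and let $\alpha$ be the set of pairs occurring in $L$. Deleting the unused assignments of $G$ gives a grammar over $\alpha$ which generates $L$. Let $i_0$ be the first index of such a grammar. By the claim, the following hold for all large $n$:

- $\alpha_n=\alpha$ and $n\ge i_0$;
- every grammar of the class over $\alpha$ which generates $s_0,\dots,s_n$ generates all of $L$;
- any two distinct languages of such grammars differ on an example of length at most $n$.

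The minimal candidates are then exactly those generating $L$, and the output is $G_{i_0}$. ∎

### 3.2 Construction of the Grammars

We now prove Theorem 3. After introducing a model to refute sequents, we define two categories $N$ and $P$ of the same type, place them at the leaves of an arbitrary shape, and assemble the grammars.

#### 3.2.1 An Arithmetical Model

We use Lambek's pregroup of monotone maps (11). Let $\mathcal M$ be the set of non-decreasing maps $\mathbb Z\to\mathbb Z$ which are unbounded above and below. It is ordered pointwise, and $fg$ denotes the map $n\mapsto f(g(n))$. Each $f\in\mathcal M$ has two adjoints in $\mathcal M$:
$$f^l(n)=\min\{m\mid n\le f(m)\},\qquad f^r(n)=\max\{m\mid f(m)\le n\}.$$
Both operations reverse the order, and
$$f^lf\le id\le ff^l,\qquad ff^r\le id\le f^rf,$$
$$(fg)^l=g^lf^l,\qquad (fg)^r=g^rf^r,\qquad f^{lr}=f^{rl}=f.$$
Note also that $ff^l(n)$ is the least value of $f$ which is at least $n$, and that $f^rf=id$ when $f$ is injective. We write $d(n)=2n$ and $succ(n)=n+1$.

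An *interpretation* gives each basic category a value in $\mathcal M$. It is extended by
$$[Y/X]=[Y][X]^l,\qquad [X\backslash Y]=[X]^r[Y].$$

**Lemma 1** *If $X_1,\dots,X_n\vdash Y$, then $[X_1]\cdots[X_n]\le[Y]$ in every interpretation.*

**Proof** We use induction on the derivation, writing $[\Gamma]$ for the composition of the values in $\Gamma$. For $[/R]$, from $[\Gamma][X]\le[Y]$ we get $[\Gamma]\le[\Gamma][X][X]^l\le[Y][X]^l$. For $[/L]$, from $[\Gamma]\le[X]$ we get $[Y][X]^l[\Gamma]\le[Y]$, and composition is monotone in both arguments. The other two rules are symmetric. ∎

#### 3.2.2 Two Categories of the Same Type

**Lemma 2** *There are categories $N$ and $P$, built from $T$ alone, such that:*

*(a) $h(N)=h(P)$;*

*(b) the sequents $N\vdash P$, $\ N,N\vdash N$ and $P,N\vdash P$ are derivable;*

*(c) if $[T]=d$, then $[N]=id$ and $[P]\ge succ$.*

**Proof** Consider the two ways of raising $Y$ by $X$:
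$$\lambda_XY=X/(Y\backslash X),\qquad \rho_XY=(X/Y)\backslash X.$$
They have the same type, and both preserve derivability in $Y$. Their values are
$$[\lambda_XY]=[X][X]^l[Y],\qquad [\rho_XY]=[Y][X]^r[X].$$

From $X/Y,\rho_XY\vdash X$ we get $X/Y\vdash X/\rho_XY$. Hence $X/Y,\rho_X\rho_XY\vdash X$, and so $\rho_X\rho_XY\vdash\rho_XY$. Since $Z\vdash\lambda_XZ$ for every $Z$, it follows that
$$\rho_X\rho_XY\vdash\lambda_X\rho_XY .$$

Put $I=T\backslash T$ and $Q=(T\backslash I)\backslash I$, and define
$$A=\rho_Q\rho_Q\rho_T\rho_TI,\qquad A'=\lambda_Q\rho_Q\lambda_T\rho_TI,\qquad N=A/A,\qquad P=A'/A .$$
Then $h(A)=h(A')$, which gives (a). Two uses of the sequent displayed above give $A\vdash A'$, hence $N\vdash P$. The other sequents of (b) are instances of $X/A,A/A\vdash X/A$.

Suppose that $[T]=d$. Then $[I]=d^rd=id$. Since $d^r(n)=\lfloor n/2\rfloor$, the value $q=[Q]=d^{rr}$ is the map $n\mapsto2n+1$. Both $d$ and $q$ are injective, so $\rho_T$ and $\rho_Q$ do not change values. Therefore $[A]=[N]=id$ and
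$$[P]=[A']=qq^l\,dd^l .$$
This map rounds its argument up to an even number, then rounds the result up to an odd number. It adds at least 1. ∎

The type $\sigma$ of Theorem 3 is $h(N)=h(P)$.

#### 3.2.3 Counting with an Arbitrary Shape

**Definition 7 (Blocks)** A *block* is a non-empty sequence $\Gamma$ of categories such that $N^i,\Gamma,N^j\vdash P$ for all $i,j\ge0$. Here $N^i$ stands for $i$ copies of $N$. An *$m$-sequence* is a sequence which can be written as a concatenation of $m$ blocks. The only 0-sequence is the empty one.

For $m\ge1$, adding $N$ at either end of an $m$-sequence gives an $m$-sequence.

**Definition 8 (Orientations of a Shape)** Each shape $\theta$ has two forward orientations $F^-_\theta,F^+_\theta$ and two backward orientations $B^-_\theta,B^+_\theta$:
$$F^-_x=B^-_x=N,\qquad F^+_x=B^+_x=P,$$
$$F^\pm_{(u,v)}=F^\pm_v/B^\mp_u,\qquad B^\pm_{(u,v)}=F^\mp_u\backslash B^\pm_v .$$
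Let $n^\pm(\theta)$ be the number of leaves of $\theta$ which receive $P$ in $F^\pm_\theta$, or equivalently in $B^\pm_\theta$.

All four categories have type $\theta[\sigma]$. We have
$$n^+(x)=1,\qquad n^-(x)=0,\qquad n^\pm((u,v))=n^\mp(u)+n^\pm(v).$$
By induction, $n^+(\theta)\ge1$ and $n^+(\theta)+n^-(\theta)=|\theta|$.

The next two proofs use only $N\vdash P$ and Definitions 7 and 8, which are symmetric between left and right. In each, the statements about $F$ and $B$ are proved by one simultaneous induction. We write the step for $F$. The step for $B$ is its mirror image.

**Lemma 3** *Let $\theta$ be a shape.*

*(a) If $\Gamma$ is an $n^+(\theta)$-sequence, then $\Gamma\vdash F^+_\theta$ and $\Gamma\vdash B^+_\theta$.*

*(b) If $\Gamma$ is an $n^-(\theta)$-sequence, then $F^-_\theta,\Gamma\vdash N$ and $\Gamma,B^-_\theta\vdash N$.*

**Proof** For $\theta=x$, part (a) says that a block derives $P$, and part (b) is $N\vdash N$. Let $\theta=(u,v)$.

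For (a), write $\Gamma=\Gamma_1,\Gamma_2$, with $n^+(v)$ and $n^-(u)$ blocks respectively. Since $n^+(v)\ge1$, the sequence $\Gamma_1,N$ is also an $n^+(v)$-sequence. By induction,
$$\Gamma_2,B^-_u\vdash N\qquad\text{and}\qquad\Gamma_1,N\vdash F^+_v .$$
Cut gives $\Gamma,B^-_u\vdash F^+_v$. The rule $[/R]$ applies because $\Gamma$ is non-empty.

For (b), write $\Gamma=\Gamma_1,\Gamma_2$, with $n^+(u)$ and $n^-(v)$ blocks respectively. By induction, $\Gamma_1\vdash B^+_u$ and $F^-_v,\Gamma_2\vdash N$. The rule $[/L]$ concludes. ∎

Lemma 3 uses exactly one block for each leaf $P$. When the two orientations face each other, every smaller number of blocks is accepted too, because the remaining leaves can be matched by $N\vdash P$.

**Lemma 4** *Let $\theta$ be a shape and $\Gamma$ an $m$-sequence with $0\le m\le|\theta|$. Then*
$$F^-_\theta,\Gamma\vdash F^+_\theta\qquad\text{and}\qquad\Gamma,B^-_\theta\vdash B^+_\theta .$$

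**Proof** For $\theta=x$, the case $m=0$ is $N\vdash P$, and the case $m=1$ follows from the definition of a block. Let $\theta=(u,v)$. By $[/R]$, it suffices to derive
$$F^-_v/B^+_u,\ \Gamma,\ B^-_u\ \vdash\ F^+_v .$$

If $m\le|u|$, the induction hypothesis gives $\Gamma,B^-_u\vdash B^+_u$ and, with no block, $F^-_v\vdash F^+_v$. The rule $[/L]$ concludes.

If $m>|u|$, write $\Gamma=\Gamma_1,\Gamma_2,\Gamma_3$, with $n^+(u)$, $\ m-|u|$ and $n^-(u)$ blocks respectively. Lemma 3 gives
$$\Gamma_1\vdash B^+_u\qquad\text{and}\qquad\Gamma_3,B^-_u\vdash N .$$
Since $1\le m-|u|\le|v|$, the induction hypothesis applies to the $(m-|u|)$-sequence $\Gamma_2,N$. It gives $F^-_v,\Gamma_2,N\vdash F^+_v$. Cut and $[/L]$ conclude. ∎

**Example 2** For $\theta=((x,x),x)$, we have $F^-_\theta=N/(N\backslash P)$ and $F^+_\theta=P/(P\backslash N)$. The sequent to derive is
$$N/(N\backslash P),\ \Gamma,\ P\backslash N\ \vdash\ P .$$
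If $\Gamma$ has three blocks, the first derives $N\backslash P$ and the third derives $P$. This leaves the second block between two copies of $N$, and these together derive $P$. If $\Gamma$ has at most two blocks, then $\Gamma,P\backslash N\vdash N\backslash P$, and only $N\vdash P$ remains.

#### 3.2.4 The Grammars and Their Limit

For $X\in\{N,P\}$ and a shape $\theta$, put
$$K_X=S/((S/(N\backslash X))/N),\qquad C_\theta=S/(F^-_\theta\backslash F^+_\theta).$$
The categories $K_P$ and $K_N$ have the same type, and $h(C_\theta)=\kappa_\theta$. Define two rigid grammars:
$$G_\theta=\{\langle a,K_P\rangle,\langle c,C_\theta\rangle\},\qquad H_\theta=\{\langle a,K_N\rangle,\langle c,C_\theta\rangle\}.$$
Let $L_\infty=\{a^mc\mid m\ge1\}$.

**Lemma 5** *For every shape $\theta$:*

*(a) $L(H_\theta)=L_\infty$;*

*(b) $L(G_\theta)$ is a finite subset of $L_\infty$ which contains $a^mc$ for $1\le m\le|\theta|$.*

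**Proof** *The stated sentences are generated.* Let $U_X$ be the two-element sequence $N,N\backslash X$. If $\Gamma$ is non-empty and $\Gamma,U_X\vdash S$, then two uses of $[/R]$ and one of $[/L]$ give $K_X,\Gamma\vdash S$. Repeating this step turns a derivation of $C_\theta,U_X^m\vdash S$ into one of $K_X^m,C_\theta\vdash S$. For $m\ge1$, by $[\backslash R]$ and $[/L]$, it is therefore enough to derive
$$F^-_\theta,U_X^m\vdash F^+_\theta .$$

The sequence $U_P$ is a block. Indeed, by Lemma 2(b), the sequence $N^i,N,N\backslash P,N^j$ reduces to $N,N\backslash P,N^j$, then to $P,N^j$, then to $P$. So $U_P^m$ is an $m$-sequence, and Lemma 4 applies when $m\le|\theta|$.

Since $U_N\vdash N$, Lemma 2(b) also shows that $N^i,U_N^m,N^j$ derives $N$, hence $P$. So $U_N^m$ is a *single* block, and Lemma 4 applies for every $m\ge1$.

*Both languages are included in $L_\infty$.* Interpret $S$ by $d$ and $T$ by $id$. Every category built from $T$ alone has value $id$. So in both grammars $a$ has value $dd^l$ and $c$ has value $d$. By Lemma 1, the value $f$ of a sentence satisfies $f\le d$.

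A string without $c$ has $f(-2)=-2>d(-2)$, so it is not a sentence. Suppose that $c$ occurs before the last position. The value of either word sends 1 to 2 and does not decrease any positive integer, while the value of $c$ doubles it. Hence $f(1)\ge4>d(1)$, and again the string is not a sentence.

Every sentence thus has the form $a^mc$. Finally, $C_\theta\vdash S$ is not derivable: its last rule could only be $[/L]$, which needs a non-empty $\Gamma$. So $m\ge1$.

*The language $L(G_\theta)$ is finite.* Now interpret $S$ by $id$ and $T$ by $d$. By Lemma 2(c),
$$[K_P]=[P]^{ll}\ge succ^{ll}=succ .$$
If $a^mc\in L(G_\theta)$, Lemma 1 gives $[K_P]^m[C_\theta]\le id$. Evaluating at 0, we get $m+[C_\theta](0)\le0$. This bounds $m$. ∎

It remains to apply Gold's diagonal argument (8).

**Proof (of Theorem 3)** Let $\mathcal S$ be an infinite set of shapes whose types $\kappa_\theta$ have the same label. In all the grammars $G_\theta$ and $H_\theta$ with $\theta\in\mathcal S$, the word $a$ has one fixed label and so does the word $c$. We may thus identify their $\ell$-Typed Examples with their sentences.

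Suppose that $\phi$ identifies a class containing these grammars. We build a text in stages. At stage $j\ge1$, first append $a^jc$. As $\mathcal S$ contains arbitrarily large shapes, Lemma 5(b) provides $\theta\in\mathcal S$ such that $L(G_\theta)$ contains all the sentences listed so far. Continue with a text for $L(G_\theta)$ until $\phi$ outputs a grammar whose set of examples is $TL_\ell(G_\theta)$. This happens after finitely many steps, and ends the stage.

The whole sequence is a text for $L_\infty$, which is the language of each $H_\theta$. On this text, $\phi$ outputs infinitely often a grammar with only finitely many examples. So it does not converge to a correct grammar, a contradiction. ∎

The word $a$ has the same complete type in all these grammars. The result therefore still holds if the learner is given that type, so that only the type of $c$ is partly hidden.

### 3.3 Consequences and Extensions

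Table 1 applies Theorem 1 to some familiar identities. In the first two rows the identities preserve length. In the third, the identity preserves height, although not length. So the classes are finite in these three cases. In each of the other rows, some type is equivalent to arbitrarily long ones.

**Table 1.** Learnability of $\mathcal{LG}_{h,k}$ from types modulo identities

| Identities | Description | Learnable |
|---|---|---|
| $(x,(y,z))=(y,(x,z))$ | permutation of arguments | yes |
| $(x,y)=(y,x)$ and $(x,(y,z))=((x,y),z)$ | only the multiset of basic types is given | yes |
| $((x,x),(x,y))=((x,y),(y,y))$ | length may change | yes |
| $x=((x,y),y)$ | type raising | no |
| $(x,y)=((z,x),(z,y))$ | Geach's rule | no |
| $(x,y)=(x,(x,y))$ | repetition of an argument | no |
| $(x,x)=(y,y)$ | all modifiers are alike | no |
| $(x,y)=(((x,y),y),y)$ | triple negation | no |

The two sides of the last identity are interderivable in the commutative Lambek calculus (14). By Theorem 1(b), it is thus not enough to know types up to interderivability in that calculus.

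Theorem 3 also applies to labellings which are not compositional. Recall the $Count$ function (14), used in (5) to prune the search for proofs. It sends each basic type to the corresponding unit vector of $\mathbb Z^\Theta$. The order and the arity of a basic type are 0. For a type $\tau=(u,v)$,
$$Count(\tau)=Count(v)-Count(u),$$
$$order(\tau)=\max(order(u)+1,order(v)),\qquad arity(\tau)=arity(v)+1 .$$

**Corollary 1** *Let $tag$ be any function from types to a finite set. The rigid LGs over $\{a,c\}$ are not identifiable from examples in which each word carries, all together, the $Count$, the order, the arity and the tag of its type.*

**Proof** Take the shapes $\theta=(x,(x,\dots(x,x)\dots))$ with at least two leaves. Each $\theta[\sigma]$ has order $order(\sigma)+1$, so all the types $\kappa_\theta$ have the same order. They all have arity 1 and the same $Count$ as $t$. Infinitely many of them have the same tag, and Theorem 3 applies. ∎

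Sets of identities whose classes are all finite are called *finite theories* in unification theory (3). No algorithm can apply our criterion in general.

**Theorem 4** *It is undecidable, given a finite set $E$ of identities, whether $\mathcal{LG}_{h,1}$ is learnable from $\ell_E$-Typed Examples.*

We use a theorem of Narendran, Ó'Dúnlaing and Rolletschek (13): given a finite Thue system, that is, a finite set of equations between strings, it is undecidable whether all its congruence classes are finite. Letters are encoded as terms in one binary operation, a standard device in equational logic (12).

**Proof** Let $R$ be a finite Thue system over letters $f_1,\dots,f_m$. We may assume that no equation has an empty side, since a non-trivial equation of that kind gives an infinite class at once. Put
$$D(x)=(x,x),\qquad \hat f_i(x)=(x,D^i(x)).$$
For a string $w$, let $\hat w(x)$ be the composition of the terms of its letters. Let $E$ consist of the identities $\hat w(x)=\hat w'(x)$, one for each equation $w=w'$ of $R$. By Theorem 1, it suffices to show that $R$ has an infinite class if and only if $\approx_E$ has one.

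If $w$ ranges over an infinite class of $R$, the types $\hat w(t)$ are equivalent and have unbounded length.

Conversely, suppose that all classes of $R$ are finite. Consider the terms built from $\Theta$ with a binary symbol $\langle\cdot,\cdot\rangle$ and unary symbols $f_1,\dots,f_m$. Let $\mathcal A$ be their quotient by the equations of $R$, applied to chains of unary symbols. These equations leave the binary symbols and the leaves in place, and rewrite each maximal chain within its $R$-class. So each element of $\mathcal A$ is a finite set of terms.

Measure the height of a term by giving weight 1 to the binary symbol and weight $m+1$ to each unary symbol. For $y\in\mathcal A$, let $r(y)$ be the greatest height of a member of $y$. Since no equation has an empty side,
$$r(\langle y,z\rangle)=1+\max(r(y),r(z)),\qquad r(f_iy)\ge r(y)+m+1 .$$
Put $\delta(y)=\langle y,y\rangle$. Then $r(\delta^i(y))=r(y)+i$, so the elements $y,\delta(y),\dots,\delta^m(y)$ are distinct. We can therefore define
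$$y\circ z=\begin{cases}f_iy&\text{if }z=\delta^i(y)\text{ with }1\le i\le m,\\ \langle y,z\rangle&\text{otherwise.}\end{cases}$$

Interpret $(\cdot,\cdot)$ by $\circ$, and each basic type by itself. Then $D$ denotes $\delta$ and $\hat f_i$ denotes $f_i$. So the identities of $E$ hold in $(\mathcal A,\circ)$, and equivalent types have the same value.

In both cases of the definition, $r(y\circ z)>\max(r(y),r(z))$. By induction, a type with value $y$ has height at most $r(y)$. As $\Theta$ is finite, there are only finitely many such types. Every class of $\approx_E$ is thus finite. ∎

## 4 Conclusion

The learnability theorem of (5) rests on one fact: the type of a word bounds the length of its category. For types given modulo identities, this fact is also necessary. Identities which leave the length bounded within each class preserve identifiability, however much structure they hide. All others destroy it, already for rigid grammars over two words.

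For arbitrary labellings, Theorems 2 and 3 leave a gap. It concerns labellings which have an infinite fibre, but no fibre containing infinitely many types $\kappa_\theta$. Equations which name basic types can produce this situation. The single equation $e=((e,t),t)$, which identifies the two usual types of proper names, is a simple case that we leave open.
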